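\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\D}{\mathcal{D}_\rho}
\newcommand{\N}{\mathcal{N}}
\newcommand{\xs}{\tilde x_{\mathrm{sample}}}
\newcommand{\pp}{p_{\mathrm{prior}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\title{A Short Convergence Proof for Gradient Guided Diffusion\\ in Chance Constrained Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chance constrained programming (CCP) can be approached by sampling. The GGDOpt method of Zhang, Wang and Liu does so with a guided reverse diffusion, whose target is a Boltzmann distribution on a finite set of candidate decisions. Its convergence guarantee has two parts: concentration on the best candidates under a bounded score error, and a bound on the expected optimality gap at finite horizon and temperature. We derive both from It\^o's formula for a ratio of densities and from Jensen's inequality. No time-reversal theorem, change of measure, entropy estimate or transport inequality is used. The proof needs no regularity of the objective, and it improves the error due to the horizon $T$ from order $T^{-1/4}$ to order $T^{-1}$. We also show that the conventions implicit in the original proofs cannot be dropped, and that the formula proposed there for one constant has to be replaced.
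\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

A chance constrained program asks for a decision of least cost among those that meet a random constraint with prescribed probability:
\begin{equation}\label{eq:ccp}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\qquad \Prob_h\{g(x,h)\ge0\}\ge1-\rho .
\end{equation}
When the law of $h$ is known only through samples, GGDOpt \cite{ZWL} replaces the feasible set by a finite set $\D$ of candidates and trains a diffusion model on it. It then runs the reverse process for time $T$, with guidance toward small values of $f$ at inverse temperature $\beta$. The main guarantee of \cite{ZWL} is that the output minimizes $f$ over $\D$ as $T,\beta\to\infty$. It is stated qualitatively in \cite[Theorem 2]{ZWL} and quantitatively in \cite[Theorem 3]{ZWL}. We prove both statements.

\subsection{Related works}

The original proofs rest on several imported results. The qualitative statement uses the support theorem of Pidstrigach \cite{Pid}, which is proved by time reversal and Girsanov's theorem. The quantitative statement chains data processing for relative entropy, an entropy bound for the Gaussian prior, the transport inequality of Bolley and Villani \cite{BV}, and the Wasserstein continuity estimate of Polyanskiy and Wu \cite{PW}. The last two steps can be traded for Pinsker's inequality, as in Nakano's treatment of the initialization error \cite{Nak}. This is the shortest route we know in the literature. It still requires time reversal and the entropy bound, and it gives order $T^{-1/2}$. Liu et al.\ \cite{Liu} have since analyzed a different, particle-based diffusion sampler for \eqref{eq:ccp}.

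Our ingredients have the following precedents. Alieva, Iyer, Novikov and Ryzhik \cite{AINR} show that a negative power of the forward density yields a supermartingale that forces the reverse process onto the data. They treat manifolds and relative score errors, and our Lemma 2 is their device applied to a finite set and an absolute error. Liao \cite{Liao} proves convergence to a training point for score errors that may be singular. Cao et al.\ \cite{Cao} derive the backward equation for posterior probabilities and the output law of the exact sampler. The martingale property of posteriors also underlies stochastic localization \cite{Eld}, and taking powers of likelihood ratios is classical \cite[Chapter IV]{JS}. The Jensen lower bound on a Gaussian mixture appears in Chen and Niles-Weed \cite[(3.5)]{CNW}, and Aghapour and Bayraktar \cite{AB} use a pointwise bound of this kind to control total variation.

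\subsection{Our contributions}

\begin{itemize}[leftmargin=12pt]
\item \textbf{One identity for the dynamics.} A single It\^o computation shows that the sampler ends in $\D$ and bounds the probability of each endpoint from both sides. It covers every affine drift.
\item \textbf{A pointwise comparison for the prior.} The prior and the true terminal density both lie above one Gaussian of nearly full mass. This observation replaces the whole entropy and transport chain and gives a better rate.
\item \textbf{Two gaps closed.} In \cite{ZWL}, concentration is inferred from equality of supports, which does not control probabilities. Also, relative entropy is bounded in one direction and then used in the other. Our proof needs neither step.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:setup} fixes notation, Section~\ref{sec:conv} states the theorems, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proofs} contains the complete proofs. Appendix~\ref{app:limits} contains counterexamples that explain the form of the statements. The proofs do not depend on it.

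\section{Problem reformulation via sampling}\label{sec:setup}

Fix $\rho$ and write $\D=\{y_1,\dots,y_{N_\rho}\}$. The target distribution $\tilde p_0$ gives $y_i$ the weight
\[
w_i=\frac{e^{-\beta f(y_i)}}{\sum_j e^{-\beta f(y_j)}}.
\]
Put $f^*=\min_i f(y_i)$ and $\Delta_\rho=\max_i f(y_i)-f^*$. Let $\delta_\rho$ be the smallest positive value of $f(y_i)-f^*$, or $1$ if there is none. Keeping only one minimizer in the denominator gives
\begin{equation}\label{eq:weights}
w_i\le e^{-\beta\delta_\rho}\qquad\text{whenever } f(y_i)>f^*.
\end{equation}

\subsection{Diffusion models}

The forward process is $dx_t=a(x_t,t)\,dt+b(t)\,dB_t$, with affine drift $a(x,t)=A(t)x+c(t)$. The coefficients $A,c,b$ are continuous on $[0,\infty)$, and $b(t)>0$ for $t>0$. Started at $y_i$, the process has a Gaussian density $\gamma_i(x,t)$, which solves the Fokker--Planck equation
\begin{equation}\label{eq:fp}
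\partial_tu=-\nabla\cdot(au)+\tfrac12b^2\Delta u .
\end{equation}
Its mean $\mu_i(t)$ and covariance $S(t)$ satisfy
\begin{equation}\label{eq:moments}
\mu_i'=A\mu_i+c,\qquad S'=AS+SA^\top+b^2I,\qquad \mu_i(0)=y_i,\quad S(0)=0 .
\end{equation}
As $t\downarrow0$ we have $\mu_i(t)\to y_i$ and $S(t)/\int_0^tb^2\to I$. Hence
\begin{equation}\label{eq:decay}
\gamma_i(\cdot,t)\to0\quad\text{uniformly outside each neighborhood of }y_i .
\end{equation}
The diffused target and the posterior probability of $y_i$ are
\[
\tilde p_t(x)=\sum_iw_i\gamma_i(x,t),\qquad \pi_i(x,t)=\frac{w_i\gamma_i(x,t)}{\tilde p_t(x)} .
\]

\subsection{Gradient guidance}

GGDOpt approximates $\nabla\log\tilde p_t$ by the sum of a learned score $\tilde s_\theta$ and a guidance term $G_t$. They enter the analysis only through the measurable error
\[
\eps(x,t)=\tilde s_\theta(x,t,\rho)+G_t(x)-\nabla\log\tilde p_t(x).
\]
We run the sampler in increasing time $s\in[0,T)$ and always write $t=T-s$. With coefficients evaluated at $(X_s,t)$, the reverse process is
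\begin{equation}\label{eq:rev}
dX_s=\big[-a+b^2(\nabla\log\tilde p_t+\eps)\big]ds+b\,dW_s,\qquad X_0\sim\pp .
\end{equation}
Our results apply to every weak solution on $[0,T)$. The output is $\xs=\lim_{s\uparrow T}X_s$, and the existence of this limit is part of what we prove.

\section{Convergence analysis}\label{sec:conv}

\subsection{Theoretical convergence}

The first result is \cite[Theorem 2]{ZWL}, with the meaning of the limits spelled out.

\textbf{Theorem A.} Let $\pp=\N(0,I)$, and suppose that $\|\eps\|\le\delta$ for a constant $\delta$ independent of $T$ and $\beta$.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item For all $T,\beta>0$, the output exists almost surely and its law has support exactly $\D$. For each $T$, we have $\Prob\{f(\xs)>f^*\}\to0$ as $\beta\to\infty$.
\item Suppose that the prior is the limit law of the forward process, that is, $\mu_i(t)\to0$ for all $i$ and $S(t)\to I$ as $t\to\infty$. Then both conclusions are uniform in the horizon:
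\[
\inf_{T\ge1}\Prob\{\xs=y_i\}>0\ \text{ for all } i,\beta,
\qquad
\lim_{\beta\to\infty}\ \sup_{T\ge1}\Prob\{f(\xs)>f^*\}=0 .
\]
\end{enumerate}

Part (ii) is the setting of the proof in \cite{ZWL}. It shows that every limit of the output law as $T\to\infty$ has support $\D$. It also shows that the output concentrates on the minimizers when $T$ and $\beta$ tend to infinity, in either order or together. The constant $\delta$ need not be small.

\subsection{Practical error bound}

\textbf{Assumption 1.}
\begin{itemize}[leftmargin=12pt]
\item The forward process is $dx_t=b(t)\,dB_t$, normalized so that $\int_0^Tb^2=T$.
\item The prior is $\N(m_T,\Sigma_T)$, where $m_T$ is the mean of $\tilde p_0$ and $\Sigma_T=\Cov(\tilde p_0)+TI$.
\item The guided score is exact: $\eps=0$.
\end{itemize}

The normalization and the exact score are not printed in \cite[Assumption 1]{ZWL}, but the first inequality of the proof there uses both. Appendix~\ref{app:conventions} shows that the theorem is false if either is omitted. The growth condition on $\nabla f$ assumed in \cite{ZWL} is not needed here.

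\textbf{Theorem B.} Under Assumption 1, let $\sigma^{(1)},\dots,\sigma^{(n)}$ be the eigenvalues of $\Sigma_T$, and put $C_T=\frac12\log\prod_k(\sigma^{(k)}/T)$. For all $T,\beta>0$,
\begin{equation}\label{eq:new}
0\le\E f(\xs)-f^*\le\Delta_\rho\min\{1,2C_T\}+(N_\rho-1)\Delta_\rho e^{-\beta\delta_\rho}.
\end{equation}
In particular, with $C_I=\Delta_\rho$,
\begin{equation}\label{eq:old}
|\E f(\xs)-f^*|\le\underbrace{C_I\big(\sqrt{C_T}+(C_T/2)^{1/4}\big)}_{I_1}
+\underbrace{(N_\rho-1)\Delta_\rho e^{-\beta\delta_\rho}}_{I_2}.
\end{equation}

Inequality \eqref{eq:old} is \cite[Theorem 3]{ZWL}, with a constant $C_I$ that depends on neither $T$ nor $\beta$. Since $2C_T\le\tr\Cov(\tilde p_0)/T$, the first term in \eqref{eq:new} is $O(1/T)$. The main text of \cite{ZWL} leaves $C_I$ unspecified, and its appendix proposes a formula different from ours. We do not prove \eqref{eq:old} with that formula, because that version is false (Appendix~\ref{app:constant}).

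\section{Conclusion}\label{sec:conc}

The convergence of GGDOpt follows from tracking ratios of forward densities along the sampler. Their square roots and squares absorb a bounded score error, and a Gaussian lying under both the prior and the terminal density accounts for the finite horizon. As in \cite{ZWL}, the results concern continuous time and the optimum over $\D$. Discretization and the quality of $\D$ as an approximation to the feasible set of \eqref{eq:ccp} are separate questions.

\appendix

\section{Technical appendices}\label{app:proofs}

Besides It\^o's formula, we use two textbook facts. A nonnegative It\^o process with nonpositive drift and integrable initial value is a supermartingale, and so its paths are almost surely bounded. A bounded It\^o process with nonnegative drift is a submartingale.

\subsection{Density ratios along the reverse process}

\textbf{Lemma 1.} Let $u$ be a positive classical solution of \eqref{eq:fp} for $0<t\le T$. Put $r=u/\tilde p_t$, $v=\nabla\log r$ and $R_s=r(X_s,t)$. For every real $q$,
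\begin{equation}\label{eq:ito}
\frac{d(R_s^q)}{R_s^q}=b^2\Big[q\,v\cdot\eps+\frac{q(q-1)}2\|v\|^2\Big]ds+q\,b\,v\cdot dW_s .
\end{equation}

\textit{Proof.} Both $\tilde p_t$ and $r\tilde p_t$ solve \eqref{eq:fp}, so the product rule gives
\[
\partial_tr=\tfrac12b^2\Delta r+(-a+b^2\nabla\log\tilde p_t)\cdot\nabla r .
\]
Since $t=T-s$, It\^o's formula along \eqref{eq:rev} leaves only $dR_s=R_s\,v\cdot(b^2\eps\,ds+b\,dW_s)$. It\^o's formula for the $q$th power then gives \eqref{eq:ito}. \hfill$\square$

\textbf{Lemma 2.} Let $\|\eps\|\le\delta$, and let the prior be arbitrary. Almost surely, as $s\uparrow T$, the process $X_s$ converges to a point $\xs\in\D$, and $\pi_i(X_s,t)\to\mathbf 1\{\xs=y_i\}$ for every $i$.

\textit{Proof.} The function $u=\exp(-\int_0^t\tr A)$, constant in $x$, solves \eqref{eq:fp}. For $q=\frac12$ the bracket in \eqref{eq:ito} is at most $\frac12\delta\|v\|-\frac18\|v\|^2\le\frac12\delta^2$. Therefore
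\[
(R_s/R_0)^{1/2}\exp\Big(-\tfrac12\delta^2\int_t^Tb^2\Big)
\]
is a positive supermartingale, and its paths are bounded. This means that $\inf_{s<T}\tilde p_t(X_s)>0$ almost surely.

By \eqref{eq:decay}, the distance from $X_s$ to $\D$ must then tend to zero. The path is continuous and $\D$ is finite, so $X_s$ converges to some $y_j$. For $i\ne j$, the numerator of $\pi_i(X_s,t)$ tends to zero by \eqref{eq:decay}, while the denominator stays bounded below. Since $\sum_i\pi_i=1$, the lemma follows. \hfill$\square$

\subsection{Proof of Theorem A}

\textit{Proof of (i).} Apply Lemma 1 with $u=w_i\gamma_i$, so that $R_s=\pi_i(X_s,t)\in(0,1]$. Differentiating the Gaussian densities gives
\[
v=\sum_j\pi_jz_{ij},\qquad z_{ij}(t)=S(t)^{-1}\big(\mu_i(t)-\mu_j(t)\big).
\]
Define the following quantities, all finite and independent of $\beta$:
\[
\kappa(t)=\min\Big\{\delta^2,\ 2\delta\max_{j,k}\|z_{jk}(t)\|\Big\},\qquad
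K_T=\int_0^Tb^2\kappa,\qquad
L_T(x)=\max_{j,k}\frac{\gamma_j(x,T)}{\gamma_k(x,T)} .
\]
The brackets in \eqref{eq:ito} for $q=\frac12$ and $q=2$ satisfy
\[
\tfrac12v\cdot\eps-\tfrac18\|v\|^2\le\kappa,\qquad 2v\cdot\eps+\|v\|^2\ge-\kappa,
\]
as one sees by either completing the square or dropping the quadratic term. So $R_s^{1/2}\exp(-\int_t^Tb^2\kappa)$ is a bounded supermartingale, and $R_s^2\exp(\int_t^Tb^2\kappa)$ is a bounded submartingale. By Lemma 2, both powers of $R_s$ tend to $\mathbf 1\{\xs=y_i\}$. Bounded convergence gives, for any prior,
\begin{equation}\label{eq:two}
e^{-K_T}\,\E\big[\pi_i(X_0,T)^2\big]\le\Prob\{\xs=y_i\}\le e^{K_T}\,\E\big[\pi_i(X_0,T)^{1/2}\big].
\end{equation}
Since $w_i/L_T\le\pi_i(\cdot,T)\le\min\{1,w_iL_T\}$, we obtain
\begin{equation}\label{eq:twoL}
e^{-K_T}w_i^2\,\E\big[L_T(X_0)^{-2}\big]\le\Prob\{\xs=y_i\}\le e^{K_T}\,\E\big[\min\{1,w_iL_T(X_0)\}^{1/2}\big].
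\end{equation}
The left side is positive, so the support is all of $\D$. If $f(y_i)>f^*$, the right side tends to zero as $\beta\to\infty$, by \eqref{eq:weights} and dominated convergence.

\textit{Proof of (ii).} The same reasoning applies with $K_T$ and $L_T(x)$ in \eqref{eq:twoL} replaced by their suprema over $T\ge1$, provided these are finite. For each $x$, the function $T\mapsto L_T(x)$ is continuous and tends to $1$, so its supremum is finite.

To bound $K_T$, fix $j\ne k$ and put $z=z_{jk}$. This vector never vanishes, because $\mu_j-\mu_k$ solves a homogeneous linear equation with nonzero initial value. Let $\Lambda=\sup_t\|S(t)\|<\infty$ and
\[
H=(\mu_j-\mu_k)^\top S^{-1}(\mu_j-\mu_k)=z^\top Sz\le\Lambda\|z\|^2 .
\]
By \eqref{eq:moments}, $H'=2z^\top ASz-z^\top S'z=-b^2\|z\|^2$. Hence
\[
\int_1^\infty b^2\|z\|\,dt=\int_1^\infty\frac{-H'}{\|z\|}\,dt\le\sqrt\Lambda\int_1^\infty\frac{-H'}{\sqrt H}\,dt\le2\sqrt{\Lambda H(1)} .
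\]
Summing over pairs, and using $\kappa\le\delta^2$ on $(0,1]$, we get $\sup_TK_T<\infty$. \hfill$\square$

\subsection{Proof of Theorem B}

\textit{Proof.} Since $\eps=0$, Lemma 1 with $u=w_i\gamma_i$ and $q=1$ shows that $\pi_i(X_s,t)$ is a bounded martingale. By Lemma 2,
\begin{equation}\label{eq:law}
\Prob\{\xs=y_i\}=\int\pi_i(x,T)\,\pp(x)\,dx .
\end{equation}
Let $F=\sum_i(f(y_i)-f^*)\,\pi_i(\cdot,T)$, which takes values in $[0,\Delta_\rho]$. By \eqref{eq:law} and \eqref{eq:weights},
\[
\E f(\xs)-f^*=\int F\pp,\qquad \int F\tilde p_T=\sum_iw_i\big(f(y_i)-f^*\big)\le I_2 .
\]

Let $\varphi$ be the density of $\N(m_T,TI)$, and put $\zeta=\tr\Cov(\tilde p_0)/T=\sum_k(\sigma^{(k)}/T-1)$. Then
\[
\tilde p_T\ge e^{-\zeta/2}\varphi,\qquad \pp\ge e^{-C_T}\varphi\ge e^{-\zeta/2}\varphi .
\]
The first bound is Jensen's inequality for the exponential, since $\gamma_i(\cdot,T)$ is the density of $\N(y_i,TI)$ and $\sum_iw_i\|x-y_i\|^2=\|x-m_T\|^2+\zeta T$. The second follows from $\Sigma_T\succeq TI$ and $\det\Sigma_T=e^{2C_T}T^n$, and the third from $\log y\le y-1$. Consequently,
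\[
\int F\pp=\int Fe^{-\zeta/2}\varphi+\int F\big(\pp-e^{-\zeta/2}\varphi\big)\le I_2+\Delta_\rho\big(1-e^{-\zeta/2}\big).
\]

It remains to express this in terms of $C_T$. We have
\[
1-e^{-\zeta/2}=\int_0^\zeta\frac{dy}{2e^{y/2}}\le\int_0^\zeta\frac{dy}{1+y}=\log(1+\zeta)\le\log\prod_k\frac{\sigma^{(k)}}T=2C_T ,
\]
which proves \eqref{eq:new}. Finally, $\min\{1,2C\}\le\sqrt C+(C/2)^{1/4}$ for all $C\ge0$. For $C\le\frac12$ each term on the right is at least $C$, and the remaining case follows by monotonicity. This proves \eqref{eq:old}. \hfill$\square$

\section{Limitations of the statements}\label{app:limits}

\subsection{The implicit conventions}\label{app:conventions}

Take $n=1$, $\D=\{-1,1\}$, $f(x)=x$, $a=0$, $\beta=1$, and the prior of Assumption 1. For any constant $C_I$, the right side of \eqref{eq:old} tends to $2e^{-2}<1$ as $T\to\infty$.

\textbf{Normalization.} Let $\eps=0$, but let $\int_0^\infty b^2=1$. Formula \eqref{eq:law} still holds. The posterior converges uniformly to a fixed logistic function of $x$, while the prior has fixed mean and variance at least $T$. So the probability of each endpoint tends to $\frac12$, and the expected gap tends to $1$.

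\textbf{Exact score.} Let $b=1$ and $\eps\equiv\delta>0$. The exact score is $(\bar y-x)/t$, where $\bar y\in[-1,1]$ is the posterior mean. Thus
\[
d(X_s/t)=(\bar y/t^2+\delta/t)\,ds+dW_s/t .
\]
Integrating until $t=1$ shows that $X_{T-1}-\delta\log T$ is bounded in probability. Applying \eqref{eq:two} to the last unit of time gives $\Prob\{\xs=-1\}\to0$, so the expected gap tends to $2$. The same computation holds with prior $\N(0,1)$. Hence the hypothesis on the limit law in Theorem A(ii) cannot be omitted either.

\subsection{The constant $C_I$}\label{app:constant}

For an objective with $\|\nabla f\|\le1$, the formula for $C_I$ in the appendix of \cite{ZWL} reduces to
\[
C_\nu=\inf_{y\in\R^n,\ \alpha>0}\sqrt{\frac1\alpha\Big(\frac32+\log\int e^{\alpha\|x-y\|^2}\,d\tilde p_0(x)\Big)} .
\]

\textbf{Proposition 1.} There is no absolute constant $C$ such that \eqref{eq:old} holds with $C_I=C\,C_\nu$ whenever Assumption 1 holds and $\|\nabla f\|\le1$.

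\textit{Proof.} Let $M\ge2$, let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, and take
\[
\D=\{\pm e_0\}\cup\{\pm Me_k:1\le k\le d\},\qquad f(x)=\sqrt{1+\|x\|^2},\qquad b=1,\qquad T=\frac1{8M^2}.
\]
Then $\delta_\rho=\Delta_\rho\in[M-2,M]$. Choose $\beta=(M^2+\log d)/\Delta_\rho$. The $2d$ points of norm $M$ have total weight $\eta\le e^{-M^2}$. The target has mean zero and covariance $\mathrm{diag}(1-\eta,\eta M^2/d,\dots,\eta M^2/d)$. Taking $y=0$ and $\alpha=1$ in $C_\nu$, we find
\[
C_\nu^2\le\tfrac32+\log(e+1),\qquad C_T\le\tfrac12\log(1+8M^2)+4M^4e^{-M^2},\qquad I_2\le3Me^{-M^2}.
\]
So the proposed bound is $O(\sqrt{\log M})$, uniformly in $d$.

At time $T$ and position $x=(x_0,\dots,x_d)$, the posterior odds of norm $M$ against norm $1$ are
\[
\frac{e^{-M^2+1/(2T)}}{\cosh(x_0/T)}\cdot\frac1d\sum_{k=1}^de^{-M^2/(2T)}\cosh(Mx_k/T).
\]
Under the prior the coordinates are independent centered Gaussians of variance at least $T$. Each summand therefore has mean at least $1$, and for fixed $M$ its variance is bounded uniformly in $d$. By Chebyshev's inequality, for large $d$ the average is at least $\frac12$ with probability at least $\frac12$. Independently, $|x_0|\le\frac14$ with probability at least $\frac18$, because $x_0$ has variance at most $2$.

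When both events occur, the odds are at least $\frac12e^{-M^2+1/(4T)}=\frac12e^{M^2}\ge1$. By \eqref{eq:law}, the output has norm $M$ with probability at least $\frac1{32}$. The expected gap is thus at least $(M-2)/32$, which exceeds the proposed bound for large $M$. \hfill$\square$

\end{document}
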